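# The Exact Asymptotic Cost of Enforcing Equivariance in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On an equivariant task, a layer-wise equivariant two-layer ReLU network can match the loss of an unconstrained network with $m$ neurons if it is given $|G|m$ neurons. The smaller bound $2m$ is known when the target is represented exactly. We determine the asymptotic cost in the non-realizable case, for every finite group and every input distribution with a continuous positive angular density. For a class of regular targets, which includes the nontrivial smooth ones under Gaussian inputs, the least sufficient width is $(2+o(1))m$ if the group contains $-I$, and $(1+o(1))m$ otherwise. For arbitrary square-integrable targets, $(\kappa+o(1))m$ neurons suffice, where $\kappa$ is the largest order of the stabilizer of a hyperplane. This factor is optimal up to a constant depending only on the input dimension. None of these results allows any increase in the loss.

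## 1 Introduction

The usual way to build a symmetry into a neural network is to make each layer equivariant. Neurons then come in orbits, so fewer of them can be placed freely, and the best attainable loss at a given width may rise.

Chen et al. (2026) studied how much extra width repairs this drawback in two-layer ReLU networks. They compare general networks (GNs), general equivariant networks (GENs), and layer-wise equivariant networks (LENs), and give two bounds for invariant targets. If an $m$-neuron GN computes the target exactly, so does a LEN with $2m$ neurons. Otherwise, group averaging gives a LEN with $|G|m$ neurons and no larger loss. For permutations of $n$ coordinates, these factors are $2$ and $n!$.

This paper asks which factor describes the non-realizable case. We study the least width $N=N_{\rm LEN}(m;s)$ for which

$$
\inf_{F\in\mathrm{LEN}_N}\mathbb E_{x\sim P}|F(x)-s(x)|^2\ \le\ \inf_{F\in\mathrm{GN}_m}\mathbb E_{x\sim P}|F(x)-s(x)|^2, \tag{1}
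$$

and the analogous width $N_{\rm GEN}(m;s)$.

**Exact compensation for regular targets.** Our main result, Theorem 6.2, states that for every finite $G\subset O(n)$ and every regular equivariant target,

$$
\lim_{m\to\infty}\frac{N_{\rm GEN}(m;s)}m=1,\qquad
\lim_{m\to\infty}\frac{N_{\rm LEN}(m;s)}m=\begin{cases}2&\text{if }-I\in G,\\ 1&\text{if }-I\notin G.\end{cases}
$$

For permutations of coordinates, this replaces $n!\,m$ by $(1+o(1))m$.

**Compensation for arbitrary targets.** Without regularity, we prove $N_{\rm LEN}(m;s)\le(\kappa+o(1))m$ uniformly in $s$ (Theorem 6.1). The factor $\kappa$ is smaller than $|G|$ unless $G$ preserves a line. For planar point clouds under a rotation group of any finite order, $\kappa\le2$.

**Drawback of large stabilizers.** For Gaussian inputs and every large $m$, some invariant target needs $c_n\kappa m$ neurons, even with GENs (Theorem 5.2). So stabilizers govern the worst case, and the limits above are in general not uniform in the target.

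These bounds are asymptotic in $m$. They also assume a density for the inputs, which the bound $|G|m$ does not.

## 2 Related Works

**Exact representation.** The doubling theorem of Chen et al. (2026) can also be derived from the classification of invariant shallow networks by Agrawal & Ostrowski (2022). Bökman & Kahl (2023) and Shahverdi et al. (2026) study when an equivariant network is layer-wise equivariant. These structural results start from an equivariant network, whereas a good approximant of an equivariant target need not be equivariant.

**Approximation under symmetry.** Averaging does not increase the loss (Elesedy & Zaidi, 2021; Mei et al., 2021), which gives the factor $|G|$. We know of no smaller general bound for (1). Yang & Zhu (2025) improve the Monte Carlo error bound for averaged networks on invariant Barron functions by a group-dependent factor. Siegel et al. (2026) show that several deep equivariant architectures attain the unconstrained rates on Hölder classes. Both compare bounds or rates, whereas (1) compares optimal losses on one target. Bhattacharyya (2026) obtains additive parameter overheads for deep permutation-invariant circuits on Boolean inputs.

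**Tools.** Lemma 4.2 is an analogue of the screening effect in kriging (Stein, 2002). Lemma 4.3 adapts the smallest-ball construction of separators (Har-Peled, 2011). The auxiliary rates in Lemma 6.3 follow known lines. The upper bound uses stratified sampling with local interpolation (Makovoz, 1996; Siegel & Xu, 2024). Lower bounds with the same exponent appear in Bourgain et al. (1989) and Mao & Xu (2025). We prove the versions that we need.

## 3 Problem Settings

**Networks.** Let $n\ge2$ and let $\sigma$ be the ReLU. The class $\mathrm{GN}_m$ consists of the maps

$$
F(x)=W^{(2)}\sigma(W^{(1)}x)=\sum_{i=1}^m\beta_i\,\sigma(\langle\alpha_i,x\rangle),
$$

with channel vectors $\alpha_i\in\mathbb R^n$ and $\beta_i\in\mathbb R^d$. Fix a finite group $G\subset O(n)$ and a representation $\phi:G\to O(d)$. Put $(g\cdot F)(x)=\phi_gF(g^{-1}x)$ and $\mathcal QF=|G|^{-1}\sum_g g\cdot F$. A function is equivariant if every $g$ fixes it, and a GEN is an equivariant GN.

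A GN is a LEN if some representation $\psi$ commuting with $\sigma$ satisfies $\psi_gW^{(1)}=W^{(1)}g$ and $W^{(2)}\psi_g=\phi_gW^{(2)}$. Each such $\psi_g$ is a permutation matrix times a positive diagonal matrix (Godfrey et al., 2022). Hence the directions of the nonzero channel vectors of a LEN form a $G$-invariant set.

**Data.** Let $\omega$ be surface measure on $S^{n-1}$. Throughout, $P$ is $G$-invariant and has a *continuous positive angular density* $p$. This means that

$$
\mathbb E_{x\sim P}\big[|x|^2h(x/|x|)\big]=\int_{S^{n-1}}hp\,d\omega\quad\text{for all continuous }h.
$$

Examples are invariant nondegenerate Gaussians and uniform distributions on invariant convex bodies with $0$ in their interior. Norms $\|\cdot\|$, distances and projections of functions refer to $L^2(P)$, on which $G$ acts unitarily. A *target* is an equivariant $s\in L^2(P;\mathbb R^d)$.

**Hyperplanes.** We identify a hyperplane through $0$ with its unit normal $w\in\mathcal M=S^{n-1}/\{\pm1\}$. Distance on $\mathcal M$ is the angle, and $B(v,t)=\{w:\tan\angle(v,w)\le t\}$ is called a ball of radius $t$. Define

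$$
G_w=\{g\in G:gw=\pm w\},\qquad \kappa=\max_w|G_w|,\qquad z=|G\cap\{\pm I\}|.
$$

The set $\Sigma=\{w:|G_w|>z\}$ is a finite union of proper projective subspaces. For finite $W\subset\mathcal M$, let

$$
V_W=\Big\{x\mapsto \ell(x)+\sum_{w\in W}\beta_w|\langle w,x\rangle|\ :\ \ell\text{ linear},\ \beta_w\in\mathbb R^d\Big\}.
$$

Let $X$ be the closure of $\bigcup_WV_W$, and let $s^\circ$ be the projection of $s$ onto $X$.

**Definition 3.1 (regular target).** A target is *regular* if $s^\circ(x)=\ell(x)+\int_{\mathcal M}|\langle w,x\rangle|\,d\mu(w)$, where $\ell$ is linear and $\mu$ is a finite $\mathbb R^d$-valued measure with nonzero absolutely continuous part.

Thus the best infinite-width approximant is a Barron function whose weight measure is not purely singular.

## 4 Boundary Hyperplanes and Their Interactions

Averaging keeps the orbit of every neuron. We instead split the hyperplanes into cells that barely interact, and keep the neurons of only one cell in each orbit of cells.

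### 4.1 Sets of Hyperplanes Control Model Size

The coefficients $\beta_w$ of $F\in V_W$ are unique, because they are determined by the jumps of its derivative. The hyperplanes with $\beta_w\ne0$ are its *boundary hyperplanes*. If $F$ is equivariant, uniqueness gives $\beta_{gw}=\phi_g\beta_w$, so they form an invariant set, as in Chen et al. (2026).

**Lemma 4.1.**

(a) A GN with $N$ neurons lies in some $V_W$ with $|W|\le N$. For a LEN one can take $|W|\le N/z$. Conversely, $V_W\subset\mathrm{GN}_{|W|+2n}$.

(b) For finite $R\subset\mathcal M$, the projection of a target onto $V_{GR}$ equals $\mathcal QF$ for some $F\in\mathrm{GN}_{|R|+2n}$. It is a LEN with $|G|(|R|+2n)$ neurons and a GEN with at most $|G||R|/z+2n$ neurons.

*Proof.* For (a), use $2\sigma(t)=|t|+t$ and $x_i=\sigma(x_i)-\sigma(-x_i)$. If $-I\in G$, the channel directions of a LEN come in opposite pairs.

For (b), the projection $F'$ is equivariant because $V_{GR}$ is invariant. Write $F'=\sum_gg\cdot F_g$ with $F_g\in V_R$. Then $F'=\mathcal QF'=\mathcal QF$ for $F=\sum_gF_g\in V_R$. The network $\mathcal QF$ has channel vectors $g\alpha_i$ and output weights $\phi_g\beta_i/|G|$, and it is a LEN for $\psi_he_{(g,i)}=e_{(hg,i)}$. The last claim follows from (a) and $|GR|\le|G||R|/z$. ∎

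We also use the cosine transform $(\mathcal C\nu)(x)=\int|\langle w,x\rangle|\,d\nu(w)$. Functions and measures on $\mathcal M$ are regarded as even ones on the sphere, and functions of $x$ are extended homogeneously. The transform multiplies spherical harmonics of even degree $k$ by $\lambda_k$, where

$$
\lambda_0>0,\qquad \lambda_{k+2}/\lambda_k=-(k-1)/(k+n+1) \tag{2}
$$

(Groemer, 1996, §3.4). Hence $|\lambda_k|\asymp(1+k)^{-r}$ with $r=(n+2)/2$, and $\mathcal C$ is an isomorphism $H^{j}(\mathcal M)\to H^{j+r}(\mathcal M)$ of Sobolev spaces for every real $j$. Point masses span a dense subspace of $H^{-r}$. So $X$ consists of the sums of a linear map and an even homogeneous square-integrable map.

For smooth $\zeta$, a finite scalar measure $\nu$ and linear $\ell$, Fubini's theorem and Cauchy–Schwarz give

$$
\int\zeta\,d\nu=\int(\mathcal C^{-1}\zeta)(\mathcal C\nu+\ell)\,d\omega,
\qquad
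\Big|\int\zeta\,d\nu\Big|\le C\|\zeta\|_{H^r}\|\mathcal C\nu+\ell\|. \tag{3}
$$

Since $\mathcal C^{-1}$ preserves smoothness, $s$ is regular whenever $s^\circ$ is nonlinear and smooth on the sphere. For standard Gaussian inputs, the even part of $s^\circ$ on the sphere is that of $u\mapsto\mathbb E[|x|\,s(|x|u)]/n$. So every smooth target with polynomially bounded derivatives is then regular, apart from the trivial case of linear $s^\circ$.

### 4.2 A Few Hyperplanes Decouple Separated Cells

Neurons with different hyperplanes can be strongly correlated. The next lemma removes the correlation between the inside and the outside of a ball, at a cost independent of the radius.

**Lemma 4.2.** For $\delta,\theta\in(0,1)$ there is $J=J(P,\delta,\theta)$ with the following property. For each $v\in\mathcal M$ and $t\in(0,1]$ there is a set $Z_{v,t}$ of at most $J$ hyperplanes such that, for every finite $Z\supset Z_{v,t}$, the projection $\Pi$ onto $V_Z^\perp$ satisfies

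$$
|\langle\Pi f,\Pi f'\rangle|\le\theta\,\|\Pi f\|\,\|\Pi f'\|
$$

whenever $f\in V_W$, $f'\in V_{W'}$, $W\subset B(v,(1-\delta)t)$ and $W'\cap B(v,t)=\emptyset$.

Arbitrary radii are needed because hyperplanes may cluster at any scale. The following partition adapts to such clusters.

**Lemma 4.3.** For $\varepsilon,\tau\in(0,1)$ there are $L,N_1$ and $\delta\in(0,1)$, depending only on $\varepsilon,\tau,G$, with the following property. Let $N\ge N_1$ and let $Y\subset\mathcal M$ be invariant with $|Y|\le N$. There are at most $L$ balls $B(v,t)$ with $0<t\le1$, and at most $2^L$ disjoint nonempty subsets of $Y$, called cells, such that:

1. $G$ permutes the cells, and at most $\varepsilon N$ points of $Y$ lie in no cell;
2. each cell has at most $\varepsilon N$ points and diameter at most $\tau$;
3. for any two distinct cells, there is a ball $B(v,t)$ in the family such that one cell lies in $B(v,(1-\delta)t)$ and the other misses $B(v,t)$.

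These lemmas are proved in Appendices A and B.

### 4.3 One Cell per Orbit Is Enough

The next theorem builds an invariant set of hyperplanes from two arbitrary networks. Up to small terms, its size and its squared error are controlled by the same convex combination of theirs.

**Theorem 4.4.** Let $U\subset\mathcal M$ be open and invariant, suppose $|G_w|\le\kappa_U$ for all $w\notin U$, and let $\eta\in(0,1)$. There is $N_0=N_0(G,P,U,\eta)$ such that the following holds for $N\ge N_0$.

Given sets $W_0,W_1,T$ of at most $N$ hyperplanes each, there is a finite invariant set $Z$ with this property. For all $f_i\in V_{W_i\cup Z}$, all equivariant $\bar s\in V_{T\cup Z}$, and all $\pi_0,\pi_1\ge0$ with sum $1$, some $R\subset W_0\cup W_1\cup T\cup Z$ satisfies

$$
|R|\le\frac{\kappa_U}{|G|}\sum_i\pi_i|W_i|+|T\cap U|+\eta N,
\qquad
\operatorname{dist}(\bar s,V_{GR})^2\le(1+\eta)\sum_i\pi_i\|f_i-\bar s\|^2 .
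$$

*Proof.* **Cells.** For any subset $S\subset G$ with $|S|>\kappa_U$, the function $\max_{g\in S}\angle(gw,w)$ is continuous and positive on the compact set $\mathcal M\setminus U$. Hence there is $\tau\in(0,1)$ such that, for each $w\notin U$, at most $\kappa_U$ group elements move $w$ by at most $\tau$.

Apply Lemma 4.3 to $Y=G(W_0\cup W_1\cup T)$, with size bound $3|G|N$ and $\varepsilon=\eta/(9|G|)$. Apply Lemma 4.2 to each resulting ball, with $\theta=2^{-L}\eta/3$. Let $Z$ consist of all translates of the sets $Z_{v,t}$ and all points of $Y$ in no cell. For large $N$,

$$|Z|\le|G|LJ+\eta N/3\le2\eta N/3.$$

The projection $\Pi$ onto $V_Z^\perp$ commutes with $G$. For any functions $u_\Omega\in V_\Omega$ indexed by the cells $\Omega$, expanding the square gives

$$
(1-\tfrac\eta3)\sum_\Omega\|\Pi u_\Omega\|^2\le\Big\|\sum_\Omega\Pi u_\Omega\Big\|^2\le(1+\tfrac\eta3)\sum_\Omega\|\Pi u_\Omega\|^2. \tag{4}
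$$

For $f\in V_{Y\cup Z}$ write $f|_\Omega=\sum_{w\in\Omega}\beta_w|\langle w,\cdot\rangle|$. Then $f-\sum_\Omega f|_\Omega\in V_Z$, and $g\cdot(\bar s|_\Omega)=\bar s|_{g\Omega}$. Put $E_i(\Omega)=\|\Pi((f_i-\bar s)|_\Omega)\|^2$. By (4),

$$
E:=\sum_{i,\Omega}\pi_iE_i(\Omega)\le(1-\tfrac\eta3)^{-1}\sum_i\pi_i\|f_i-\bar s\|^2. \tag{5}
$$

**Options.** Start with $R=Z$. For each orbit $\mathcal O$ of cells, we enlarge $R$ and choose $u_{\Omega'}\in V_{\Omega'}\cap V_{GR}$ for all $\Omega'\in\mathcal O$. The *error* of the choice is $\sum_{\Omega'\in\mathcal O}\|\Pi(u_{\Omega'}-\bar s|_{\Omega'})\|^2$. There are two kinds of options.

- *Exact option.* Add $T\cap\Omega$ to $R$ for one $\Omega\in\mathcal O$, and put $u_{\Omega'}=\bar s|_{\Omega'}$. The error is zero.
- *Option $(i,\Omega)$, for $i\in\{0,1\}$ and $\Omega\in\mathcal O$.* Add $W_i\cap\Omega$ to $R$. For each $\Omega'\in\mathcal O$, pick $g$ with $g\Omega=\Omega'$ and put $u_{\Omega'}=g\cdot(f_i|_\Omega)$. The error is $|\mathcal O|E_i(\Omega)$.

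**Selection.** Use the exact option on the orbits contained in $U$. This adds at most $|T\cap U|$ points. In any other orbit, a cell contains some $w\notin U$. The stabilizer of that cell moves $w$ by at most $\tau$, so $|\mathcal O|\ge|G|/\kappa_U$.

For these other orbits, consider the linear program

$$
\min\sum x_{i,\Omega}|W_i\cap\Omega|
\quad\text{subject to}\quad
x\ge0,\quad\sum_{i,\,\Omega\in\mathcal O}x_{i,\Omega}=1\ \ \text{for each }\mathcal O,\quad
\sum_{\mathcal O}\sum_{i,\,\Omega\in\mathcal O}x_{i,\Omega}|\mathcal O|E_i(\Omega)\le E .
$$

The point $x_{i,\Omega}=\pi_i/|\mathcal O|$ is feasible, with value at most $(\kappa_U/|G|)\sum_i\pi_i|W_i|$. At an optimal vertex, the number of nonzero coordinates exceeds the number of orbits by at most one. So the vertex selects a single option in every orbit, with at most one exception. Use these options, and use the exact option in the exceptional orbit, which adds at most $\eta N/3$ points. This proves the bound on $|R|$.

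The total error is at most $E$. Since $V_Z\subset V_{GR}$, (4) gives

$$
\operatorname{dist}(\bar s,V_{GR})^2\le\Big\|\sum_\Omega\Pi(u_\Omega-\bar s|_\Omega)\Big\|^2\le(1+\tfrac\eta3)E.
$$

Combine this with (5) and $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

## 5 Drawback of Small Widths and Large Stabilizers

We first identify two limits on any improvement of the bound $|G|m$. In this section $P$ is standard Gaussian, and targets are scalar and invariant.

**Example 5.1.** Let $\zeta\ne0$ be smooth, invariant and zero on $\Sigma$, and let $s=\mathcal C^{-1}\zeta$. By (3), $\langle s,\sigma(\langle w,\cdot\rangle)\rangle$ is a fixed positive multiple of $\zeta(w)$. So one neuron can beat the zero function. A LEN that beats the zero function must have a channel direction outside $\Sigma$, and such a direction has $|G|$ distinct images. Thus $N_{\rm LEN}(1;s)=|G|$.

No factor below $|G|$ is therefore valid at all widths. At large widths, the obstruction comes from stabilizers.

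**Theorem 5.2.** There is $c_n>0$, depending only on $n$, such that for every finite $G\subset O(n)$ and every $m\ge3|G|$, some invariant target satisfies

$$
N_{\rm LEN}(m;s)\ge N_{\rm GEN}(m;s)\ge c_n\kappa m .
$$

The target has detail at many scales around a hyperplane with the largest stabilizer. A GN captures a fixed share of each piece of detail with three neurons, while a GEN needs a large orbit to capture any of it. Appendix C gives the proof.

## 6 Compensation without the Factor $|G|$

### 6.1 Arbitrary Targets

**Theorem 6.1.** For every $\varepsilon>0$ there is $m_0=m_0(G,P,\varepsilon)$ with the following property. For all $m\ge m_0$, all targets $s$ and all $F\in\mathrm{GN}_m$, there is $F'$ with $\|F'-s\|\le\|F-s\|$ that is computed by a LEN with at most $(\kappa+\varepsilon)m$ neurons and by a GEN with at most $(\kappa/z+\varepsilon)m$ neurons.

*Proof.* Let $F\in V_W$ with $|W|\le m$. Apply Theorem 4.4 with $U=\emptyset$, $\kappa_U=\kappa$, $W_0=W$, $W_1=T=GW$ and $N=|G|m$, and obtain $Z$. Let $\bar s$ be the projection of $s$ onto $V_{T\cup Z}$, which is equivariant. Take $f_0=F$, $f_1=\bar s$ and $\pi_1=\eta$. Then

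$$
|R|\le\big(\kappa/|G|+2\eta|G|\big)m,\qquad
\operatorname{dist}(\bar s,V_{GR})^2\le(1-\eta^2)\|F-\bar s\|^2 .
$$

Both $F$ and $V_{GR}$ lie in $V_{T\cup Z}$. Adding $\|s-\bar s\|^2$ therefore gives $\operatorname{dist}(s,V_{GR})\le\|F-s\|$. Lemma 4.1(b) finishes the proof when $\eta$ is small and $m$ is large. ∎

For simultaneous rotations of a planar point cloud by a cyclic group, $\kappa$ is $1$ for odd order and $2$ for even order. For the $60$ icosahedral rotations of a spatial point cloud, $\kappa=10$. Permutation groups fix a line and have $\kappa=|G|$, so for them the improvement comes from the next theorem.

### 6.2 Regular Targets

**Theorem 6.2 (main theorem).** For every finite $G\subset O(n)$ and every regular target $s$,

$$
\lim_{m\to\infty}\frac{N_{\rm GEN}(m;s)}m=1,\qquad\lim_{m\to\infty}\frac{N_{\rm LEN}(m;s)}m=z=|G\cap\{\pm I\}| .
$$

Put $e_m=\inf_{|W|\le m}\operatorname{dist}(s^\circ,V_W)$ and $a=(n+2)/(2(n-1))$. The following lemma, proved in Appendix D, shows that a regular target needs few hyperplanes near $\Sigma$.

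**Lemma 6.3.** Let $s$ be regular.

(a) There are $c,C>0$ with $cm^{-a}\le e_m\le Cm^{-a}$ for all large $m$.

(b) For every $\eta>0$ there are an invariant open set $U\supset\Sigma$ and an integer $K'$ such that, for all large $m$, some invariant $T$ satisfies $|T|\le K'm$, $|T\cap U|\le\eta m$ and $\operatorname{dist}(s^\circ,V_T)\le\eta e_m$.

*Proof of Theorem 6.2.* Fix $\varepsilon\in(0,1)$. We claim that for all large $m$ there is $R$ with

$$
|R|\le(1+\varepsilon)\,zm/|G|,\qquad\operatorname{dist}(s^\circ,V_{GR})<e_m. \tag{6}
$$

By Lemma 6.3(a), there is an integer $K$ with $e_{Km}\le e_m/3$ for all large $m$. Let $\pi_1=\varepsilon/(2K)$ and $\pi_0=1-\pi_1$, and let $\eta>0$ be small. Choose $f_i\in V_{W_i}$ with

$$
|W_0|\le m,\quad\|f_0-s^\circ\|\le(1+\eta)e_m,\qquad|W_1|\le Km,\quad\|f_1-s^\circ\|\le e_m/2 .
$$

Take $U$, $K'\ge K$ and $T$ from Lemma 6.3(b), and let $\bar s$ be the projection of $s^\circ$ onto $V_T$. Apply Theorem 4.4 with $\kappa_U=z$, $N=K'm$ and tolerance $\eta/K'$. It gives $|R|\le(1+\varepsilon/2)zm/|G|+2\eta m$ and

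$$
\frac{\operatorname{dist}(s^\circ,V_{GR})}{e_m}\le\eta+\sqrt{(1+\eta)\big(\pi_0(1+2\eta)^2+\pi_1(\tfrac12+\eta)^2\big)} .
$$

As $\eta\to0$, the right side tends to $\sqrt{1-3\pi_1/4}<1$. A small enough $\eta$, independent of $m$, proves (6).

*Upper bounds.* Every $F\in X$ has loss $\|s-s^\circ\|^2+\|s^\circ-F\|^2$. By (6) and Lemma 4.1(a), the projection of $s$ onto $V_{GR}$ has smaller loss than every GN with $m$ neurons. By Lemma 4.1(b),

$$
N_{\rm GEN}(m;s)\le(1+\varepsilon)m+2n,\qquad N_{\rm LEN}(m;s)\le(1+\varepsilon)zm+2n|G| .
$$

*Lower bounds.* Since $|GR|\le|G||R|/z$, (6) also shows that $e_{\lfloor(1+\varepsilon)j\rfloor}<e_j$ for all large $j$. For $j=\lfloor(m-2n)/(1+\varepsilon)\rfloor$ this yields $e_{m-2n}<e_j$. By Lemma 4.1(a), the distance from $s^\circ$ to $\mathrm{GN}_m$ is at most $e_{m-2n}$. Its distance to the GENs with at most $j$ neurons, and to the LENs with at most $zj$ neurons, is at least $e_j$. Hence $N_{\rm GEN}(m;s)>j$ and $N_{\rm LEN}(m;s)>zj$.

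Let $m\to\infty$ and then $\varepsilon\to0$. ∎

### 6.3 Compensated LENs Have Fewer Parameters

Chen et al. (2026) give an example in which a LEN with five parameters matches a GN with nine. Such a saving holds for every regular target once $|G|>z$. By (6) and Lemma 4.1(b), the class $\{\mathcal QF:F\in\mathrm{GN}_k\}$ matches $\mathrm{GN}_m$ with $k=(z/|G|+o(1))m$. It has $(n+d)k$ free parameters, fewer than $\mathrm{GN}_m$ by a factor tending to $|G|/z$.

## 7 Conclusions

For wide two-layer ReLU networks and regular targets, layer-wise equivariance costs asymptotically a factor of two in width when the group contains $-I$, and a factor of one otherwise. For arbitrary targets, the cost is governed by the largest stabilizer of a hyperplane.

Our compactness argument gives no explicit rate for the $o(m)$ terms, which depend on the group and the distribution and, in Theorem 6.2, on the target. The exact worst-case factor between $c_n\kappa$ and $\kappa$ remains open, as does the extension to networks with biases.

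## References

- D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. NeurIPS, 2022.
- D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- G. Bökman and F. Kahl. Investigating how ReLU-networks encode symmetries. NeurIPS, 2023.
- J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.
- Y. Chen, T. Qin, X. Tian, F. He and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. TMLR, 2026. arXiv:2512.09673.
- C. Curtis and I. Reiner. *Representation Theory of Finite Groups and Associative Algebras.* Interscience, 1962.
- B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. ICML, 2021.
- C. Godfrey, D. Brown, T. Emerson and H. Kvinge. On the symmetries of deep learning models and their internal representations. NeurIPS, 2022.
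- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press, 1996.
- S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.
- T. Mao and J. Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.
- S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
- V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. ICML, 2026.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 2024.
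- M. L. Stein. The screening effect in kriging. *Ann. Statist.* 30, 2002.
- Y. Yang and W. Zhu. Statistical learning guarantees for group-invariant Barron functions. arXiv:2509.23474, 2025.

## Appendix A. Proof of Lemma 4.2

We show that multiplying the weight measure by a cutoff is almost self-adjoint, so that its eigenspaces for $1$ and $0$ are almost orthogonal.

For smooth real $\chi$ on $\mathcal M$, let $M_\chi=\mathcal C\chi\mathcal C^{-1}$ act on $L^2_{\rm even}(\omega)$. It maps $|\langle w,\cdot\rangle|$ to $\chi(w)|\langle w,\cdot\rangle|$. Its norm is at most $C\|\chi\|_{C^{\lceil r\rceil}}$, since this bound holds for multiplication by $\chi$ on $H^{-r}$. The next fact is of a standard pseudodifferential type, and we give an elementary proof.

**Lemma A.1.** For every continuous real even function $\xi$, the operator $\xi M_\chi-M_\chi^*\xi$ is compact.

*Proof.* Write $\equiv$ for equality modulo compact operators. On $L^2(\omega)$, let $\Lambda$ multiply harmonics of degree $k$ by $k$. Multiplication by $x_i$ equals $A_i+A_i^*$, where $A_i$ is bounded and raises the degree by one. Since $-\Delta=\Lambda(\Lambda+n-2)$, on polynomials we have

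$$
[\Lambda,x_j]=A_j-A_j^*,\qquad[-\Delta,x_i]=2(A_i-A_i^*)\Lambda+\text{a bounded operator}.
$$

The operator $[[\Delta,x_i],x_j]=2\langle\nabla x_i,\nabla x_j\rangle$ is bounded. Hence $[A_i-A_i^*,x_j]\Lambda$ is bounded. As $(\Lambda+1)^{-1}$ is compact, $[A_i-A_i^*,x_j]\equiv0$. Also $[A_i+A_i^*,x_j]=0$. So $A_i$ and $A_i^*$ commute modulo compact operators with every $x_j$, and by Stone–Weierstrass with $\xi$.

Now let $\chi=x_ix_j$. As a multiplication operator, $\chi=\chi_0+\chi_++\chi_+^*$, where $\chi_+=A_iA_j$ raises the degree by two and $\chi_0=A_iA_j^*+A_i^*A_j$ is the self-adjoint degree-preserving part. By (2), $\lambda_{k+2}/\lambda_k\to-1$, so $M_\chi\equiv\chi_0-\chi_+-\chi_+^*$. Therefore $M_\chi^*\equiv M_\chi$ and $\xi M_\chi\equiv M_\chi\xi$.

Both relations pass to real linear combinations and products, because $M_\chi M_{\chi'}=M_{\chi\chi'}$. They also pass to norm limits. Even polynomials approximate every smooth even function in $C^{\lceil r\rceil}$, which finishes the proof. ∎

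*Proof of Lemma 4.2.* The projection $\Pi$ acts on each output coordinate separately. By Cauchy–Schwarz we may assume $d=1$.

**Rescaling.** Choose $O\in O(n)$ whose last column is $v$, and let $D_t=\operatorname{diag}(1,\dots,1,t)$. Replace each function $f$ by $f\circ OD_t$. This sends the hyperplane with normal $O(ty,1)$ to the one with normal $(y,1)$, which we label by $y\in\mathbb R^{n-1}$. The ball $B(v,t)$ becomes $\{|y|\le1\}$.

Evaluate homogeneous functions on the cylinder $(u,b)\in S^{n-2}\times\mathbb R$. Up to the factor $t$, the inner product becomes $\langle f,f'\rangle_q=\iint ff'q\,du\,db$, where

$$
q(u,b)=p\Big(\frac{O(u,tb)}{\sqrt{1+t^2b^2}}\Big)(1+t^2b^2)^{-(n+2)/2}. \tag{7}
$$

This formula is also defined at $t=0$, and it is jointly continuous in $(O,t,u,b)$. The weight $q_*=(1+b^2)^{-(n+2)/2}$ gives the inner product $\langle\cdot,\cdot\rangle_*$ of $L^2(\omega)$, and $q\ge(\min p)\,q_*$. Let $X_*$ be $X$ with this inner product.

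**A localized multiplier.** Define

$$
h_y(u,b)=|\langle y,u\rangle+b|-|b|-\sum_{i<n}y_i\big(|u_i+b|-|b|\big). \tag{8}
$$

This function is even and vanishes for $|b|\ge\max(1,|y|)$.

Fix a smooth $\chi$ on $\mathcal M$, equal to $1$ on $\{|y|\le1-\delta\}$ and supported in $\{|y|<1\}$. Let $S$ map $|\langle y,u\rangle+b|$ to $\chi(y)h_y$, and let it annihilate linear functions and neurons outside the support of $\chi$. On even functions, $S-M_\chi$ has finite rank. Its coefficients are integrals of smooth functions against the weight measure, so they are bounded functionals by (3). Thus $S$ extends to a bounded operator on $X_*$, and every $Sf$ vanishes for $|b|\ge1$.

Fix a continuous compactly supported $\vartheta(b)$ equal to $1$ on $[-1,1]$, and put $\xi_q=\vartheta q/q_*$. This is a continuous function on the sphere. Define $K_q$ on $X_*$ by

$$
\langle K_qf,f'\rangle_*=\langle\xi_qSf,f'\rangle_*-\langle\xi_qf,Sf'\rangle_*=\langle Sf,f'\rangle_q-\langle f,Sf'\rangle_q .
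$$

For even $f,f'$, only the even part of $\xi_q$ contributes. The linear functions form a finite-dimensional space. Hence $K_q$ is compact by Lemma A.1. It depends norm-continuously on $(O,t)\in O(n)\times[0,1]$.

**A uniform choice of hyperplanes.** Fix a dense sequence in $\mathbb R^{n-1}$ that starts with $0$ and the standard basis vectors. Let $Z_j$ consist of its first $j$ terms, and fix $\theta'>0$. We claim that some $J\ge n$ satisfies

$$
\|K_qf\|_*\le\theta'\|f\|_q\quad\text{for all }O,\text{ all }t\in(0,1],\text{ and all }f\in X\text{ with }f\perp_qV_{Z_J}. \tag{9}
$$

Otherwise there are $(O_j,t_j)$, with weights $q_j$, and $f_j\perp_{q_j}V_{Z_j}$ such that $\|f_j\|_{q_j}=1$ and $\|K_{q_j}f_j\|_*>\theta'$. The $f_j$ are bounded in $X_*$. Along a subsequence, $(O_j,t_j)\to(O,t)$, with weight $q$, and $f_j\to f$ weakly in $X_*$. It suffices to show $f=0$, since compactness and norm continuity then give $K_{q_j}f_j\to0$.

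If $t>0$, then $q_j/q_*\to q/q_*$ uniformly. So $f\perp_qV_{Z_j}$ for every $j$. The union of these spaces is dense in $X$, and $f=0$.

If $t=0$, then $q=q(u)\ge\min p$, and $q_j\to q$ locally uniformly. Weak lower semicontinuity on bounded ranges of $b$ gives $\iint f^2q\le1$, so $f\in L^2(du\,db)$. The odd part of $f$ is linear and square integrable on the cylinder, hence zero. Because $h_y$ has compact support, orthogonality passes to the limit and gives $\iint fh_yq=0$. This holds for $y$ in the dense sequence, and by continuity for all $y$. So the even function $\bar f=f\cdot(q(u)+q(-u))$ is orthogonal to every $h_y$ in $L^2(du\,db)$.

Integrate this relation against $\Delta\zeta(y)$, where $\zeta\in C_c^\infty(\mathbb R^{n-1})$. The terms of (8) that are affine in $y$ drop out. We find that $\bar f$ is orthogonal to the Radon transform $(u,b)\mapsto\int_{\langle y,u\rangle=-b}\zeta$. By continuity this holds for all Schwartz functions $\zeta$.

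Let $\Phi(u,\tau)=\int\bar f(u,b)e^{i\tau b}\,db$, in the $L^2$ sense. The same transform sends the Radon transform of $\zeta$ to $\hat\zeta(\tau u)$, and evenness gives $\Phi(-u,-\tau)=\Phi(u,\tau)$. By Plancherel's theorem,

$$
\int_{S^{n-2}}\int_0^\infty\overline{\Phi(u,\tau)}\,\hat\zeta(\tau u)\,d\tau\,du=0 .
$$

Since $\hat\zeta$ can be any element of $C_c^\infty(\mathbb R^{n-1}\setminus\{0\})$, we get $\Phi=0$ and $f=0$. This proves (9).

**Conclusion.** Let $Z_{v,t}$ be $Z_J$ in the original coordinates, and let $Z,f,f'$ be as in the lemma. The hyperplanes subtracted in (8) belong to $Z$. Therefore

$$
SV_Z\subset V_Z,\qquad Sf-f\in V_Z,\qquad Sf'=0 .
$$

It follows that $S\Pi f-\Pi f$ and $S\Pi f'$ lie in $V_Z$. Hence

$$
|\langle\Pi f,\Pi f'\rangle_q|=|\langle K_q\Pi f,\Pi f'\rangle_*|\le\theta'(\min p)^{-1/2}\|\Pi f\|_q\|\Pi f'\|_q .
$$

Take $\theta'=\theta\sqrt{\min p}$. ∎

## Appendix B. Proof of Lemma 4.3

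Choose $D=D(n)$ so that, for $\varrho\le1/4$, every ball of radius $2\varrho$ is covered by $D$ balls of radius $\varrho/2$. Fix a cover of $\mathcal M$ by $L_0$ balls of radius $\tau/4$. Put

$$
L=|G|(\lceil D/\varepsilon\rceil+L_0),\quad I=\lceil L/\varepsilon\rceil,\quad\delta=\frac1{2I},\quad N_1=\frac{2D}\varepsilon,\quad k=\Big\lceil\frac{\varepsilon N}D\Big\rceil\ge2 .
$$

We select balls one at a time. A point of $Y$ is *uncovered* if it lies in no ball selected so far.

Each step starts from a seed $B(v,\varrho)$ with $0<\varrho\le\tau/4$. Divide the radii between $\varrho$ and $2\varrho$ into $I$ equal intervals. One of the resulting shells contains at most $N/I$ points of $Y$. Select $B(v,t)$, where $t$ is the outer radius of this shell. Since $\delta t\le\varrho/I$, the set $B(v,t)\setminus B(v,(1-\delta)t)$ contains at most $N/I$ points of $Y$.

The seeds are chosen in two phases. While some ball of radius at most $\tau/4$ contains at least $k$ uncovered points, use such a ball of least radius. This radius is attained by compactness, and it is positive because $k\ge2$. The first phase has at most $N/k\le D/\varepsilon$ steps. In the second phase, use the $L_0$ balls of the fixed cover.

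At every step, each ball of radius $\varrho/2$ has at most $k-1$ uncovered points. So the step covers at most $D(k-1)\le\varepsilon N$ new points.

Let the family consist of all translates of the selected balls. It has at most $L$ members. Discard the points of $Y$ in their shells $B(v,t)\setminus B(v,(1-\delta)t)$. Since $Y$ is invariant, at most $LN/I\le\varepsilon N$ points are discarded. Put two remaining points in the same cell when they lie in exactly the same balls of the family.

There are at most $2^L$ cells, and properties 1 and 3 hold by construction. All points of a cell were first covered at the same step, by a ball of radius at most $\tau/2$. This gives property 2. ∎

## Appendix C. Proof of Theorem 5.2

Here constants depend only on $n$. As $p$ is constant, we rescale the inner product to agree with that of $L^2(\omega)$ on homogeneous functions. The *gain* $\|s\|^2-\|s-F\|^2$ of a nonzero $F$ is at most $\langle s,F\rangle^2/\|F\|^2$, and the best multiple of $F$ attains this value.

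**A bump supported on large orbits.** Fix $v$ with $|G_v|=\kappa$, and let $b=|G|/\kappa$ be the size of its orbit in $\mathcal M$. An element with $gv=\pm v$ sends the hyperplane with normal $v+y$, where $y\perp v$, to the one with normal $v\pm gy$. The maps $y\mapsto\pm gy$ form a group $H\subset O(v^\perp)$ of order $\kappa/z$.

Jordan's theorem states that a finite linear group has a normal abelian subgroup whose index is bounded in terms of the dimension (Curtis & Reiner, 1962, §36). So $H$ has a normal abelian subgroup $\Gamma$ with $|\Gamma|\ge c\kappa$.

The isotypic components $E_1,\dots,E_l$ of $v^\perp$ under $\Gamma$ are orthogonal, and $H$ permutes them. The fixed space of an element of $\Gamma$ is $\Gamma$-invariant. Hence an element that fixes a nonzero vector of $E_i$ fixes all of $E_i$. So a vector $y$ whose components $y^{(i)}\in E_i$ are all nonzero has at least $|\Gamma|$ images under $H$.

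Fix a smooth $\zeta_0$ supported in $(1/2,2)$ with $\zeta_0(1)=1$, and put $\zeta(y)=\prod_i\zeta_0(|y^{(i)}|)$. This function is $H$-invariant and supported in $1/2<|y|<2\sqrt n$. Its derivatives of each order are bounded in terms of $n$. Choose $y_*$ with all components of length one, so that $\zeta(\pm y_*)=1$.

**One scale.** For small $t$, put $\zeta_t(w)=t^{3/2}\zeta(y)$ if $w$ is proportional to $g(v+ty)$ with $g\in G$ and $|y|\le2\sqrt n$. Put $\zeta_t=0$ elsewhere. This is a well-defined smooth invariant function on $\mathcal M$.

For integers $0\le j\le n+2$, scaling gives $\|\zeta_t\|_{H^j}\le C\sqrt b\,t^{r-j}$. By interpolation, $\|\zeta_t\|_{H^r}^2\le Cb$. Since its $L^2$ norm tends to zero, $\zeta_t\to0$ weakly in $H^r$ as $t\to0$.

Let $g$ range over representatives of $G/G_v$, and define a GN with $3b$ neurons by

$$
F_t(x)=t^{-3/2}\sum_g\Big[\sigma(\langle g(v+ty_*),x\rangle)+\sigma(\langle g(v-ty_*),x\rangle)-2\sigma(\langle gv,x\rangle)\Big].
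$$

The linear parts cancel, so $F_t=\mathcal C\nu_t$ for an atomic measure $\nu_t$, and $\int\zeta_t\,d\nu_t=b|v+ty_*|\ge b$.

On the sphere, each bracket is $O(t)$ and is supported in the band $|\langle gv,x\rangle|\le\sqrt n\,t$. Distinct bands overlap in measure $o(t)$. Thus $\|F_t\|^2\le Cb$ for small $t$, and $F_t\to0$ weakly.

**Many scales.** Let $k=\lfloor m/(3b)\rfloor$, so that $bk\ge m/6$. Choose $t_1>\dots>t_k$ successively so small that the annuli $t_j/2\le|y|\le2\sqrt n\,t_j$ are disjoint. By weak convergence, we can also make $|\langle\zeta_{t_i},\zeta_{t_j}\rangle_{H^r}|$ and $|\langle F_{t_i},F_{t_j}\rangle|$ at most $1/k$ for $i\ne j$. Then, for every $I\subset\{1,\dots,k\}$,

$$
\Big\|\sum_{j\in I}\zeta_{t_j}\Big\|_{H^r}^2\le Cb|I|,\qquad\Big\|\sum_{j=1}^kF_{t_j}\Big\|^2\le Cbk .
$$

Let $s=\mathcal C^{-1}\sum_j\zeta_{t_j}$, which is invariant. By (3), $\langle s,\sum_jF_{t_j}\rangle\ge bk$. So some GN with at most $m$ neurons has gain at least $cm$.

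Now let $F$ be a GEN with $N$ neurons. Let $I$ be the set of $j$ such that $\zeta_{t_j}$ is nonzero at some boundary hyperplane of $F$. The boundary hyperplanes form an invariant set, so each $j\in I$ accounts for at least $b|\Gamma|$ of them. Hence $b|I|\le N/|\Gamma|$, and (3) gives

$$
\langle s,F\rangle^2\le C\Big\|\sum_{j\in I}\zeta_{t_j}\Big\|_{H^r}^2\|F\|^2\le\frac{CN}{|\Gamma|}\|F\|^2 .
$$

The gain of $F$ is thus at most $CN/|\Gamma|$. Matching the GN requires $N\ge c|\Gamma|m\ge c_n\kappa m$. ∎

## Appendix D. Proof of Lemma 6.3

Here constants may depend on $G$, $P$ and $s$. Let $\mu$ be the measure in Definition 3.1.

**A sampling bound.** Let $\nu$ be a restriction of $\mu$ that is carried by $k$ balls of radius $t\le1$. We claim that some set $W$ inside these balls satisfies

$$
|W|\le Ck,\qquad\operatorname{dist}(\mathcal C\nu,V_W)\le Ck^{-1/2}t^{3/2}. \tag{10}
$$

Treating coordinates and signs separately, assume that $\nu$ is scalar and positive. Write it as a sum of at most $2k$ positive measures $\nu_j$, each carried by one ball and of mass at most $\nu(\mathcal M)/k$.

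By (7) and (8), each ball contains $n$ fixed hyperplanes with the following property. For every $w$ in the ball, $|\langle w,\cdot\rangle|$ is a combination of their neurons plus a remainder of norm at most $Ct^{3/2}$. Indeed, the rescaled remainder is $t(1+t^2|y|^2)^{-1/2}h_y$ with $|y|\le1$, and the squared norm carries one more factor $t$.

Draw $w_j$ independently from the normalized measures $\nu_j$. Replace the integral of the remainder against $\nu_j$ by $\nu_j(\mathcal M)$ times the remainder at $w_j$. The errors are independent and centered, so their sum has expected squared norm at most $Ck\cdot k^{-2}t^3$. Some outcome gives (10).

**Upper bound in (a).** Cover $\mathcal M$ by $k$ balls of radius $Ck^{-1/(n-1)}$, where $k$ is a small constant times $m$. Apply (10), noting that $a=\frac12+\frac3{2(n-1)}$.

**Lower bound in (a).** Pass to an output coordinate in which $\mu=\mu_{\rm ac}+\mu_{\rm sing}$ has $\mu_{\rm ac}\ne0$. Consider the function equal to zero on a null set carrying $\mu_{\rm sing}$, and to the sign of the density of $\mu_{\rm ac}$ elsewhere. Approximating it in $L^1(|\mu|)$ gives a smooth $\zeta$ with $|\zeta|\le1$ and

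$$
\int\zeta\,d\mu_{\rm ac}-\int|\zeta|\,d|\mu_{\rm sing}|=2c_0>0 .
$$

Let $|W|\le m$ and $t=(\gamma/m)^{1/(n-1)}$. The $t$-neighborhood of $W$ has volume $O(\gamma)$. Fix $\gamma$, independently of $W$ and $m$, so small that its $|\mu_{\rm ac}|$-measure is at most $c_0$.

Mollify the indicator of the complement of the $t/2$-neighborhood of $W$. This gives a smooth $\xi:\mathcal M\to[0,1]$ that vanishes on $W$, equals $1$ outside the $t$-neighborhood, and has $j$-th derivatives $O(t^{-j})$. Then $\int\zeta\xi\,d\mu\ge c_0$, and $\|\zeta\xi\|_{H^r}\le Ct^{-r}$ by interpolation. Apply (3) to $\zeta\xi$ and $\mu-\nu$, where $\nu$ is any measure on $W$. We obtain $\operatorname{dist}(s^\circ,V_W)\ge ct^r=c'm^{-a}$.

**Proof of (b).** Let $U$ be the open $\tau$-neighborhood of $\Sigma$. Let $\mu'$ be the restriction of $\mu$ to the $2\tau$-neighborhood, and let $\mu''=\mu-\mu'$. If $\Sigma$ is empty, then $U=\emptyset$ and $\mu'=0$.

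For $t\le\tau$, the $2\tau$-neighborhood is covered by $C\tau t^{-(n-1)}$ balls of radius $t$. Let $k=\lfloor\gamma'm\rfloor$. For large $m$, (10) gives a set $W'$ with

$$
|W'|\le C\gamma'm,\qquad\operatorname{dist}(\mathcal C\mu',V_{W'})\le C\tau^{3/(2(n-1))}(\gamma'm)^{-a}.
$$

First choose $\gamma'$ so that $|G||W'|\le\eta m$. Then use (a) to choose $\tau$, independently of $m$, so that this distance is at most $\eta e_m/2$.

Cover the complement of the $2\tau$-neighborhood by $K''m$ balls of radius $C(K''m)^{-1/(n-1)}$ centered in that complement. For large $m$, these balls miss $U$. If the constant $K''$ is large, (10) and (a) give a set $W''$ of $O(m)$ hyperplanes outside $U$ with $\operatorname{dist}(\mathcal C\mu'',V_{W''})\le\eta e_m/2$. The set $T=G(W'\cup W'')$ has all the required properties. ∎
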